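\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Solvable Critical Deformations of the Sine$_\beta$ Process\\ with Level Repulsion Fixed by Multifractality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random unitary matrices that are products of random phases and $2\times2$ reflections placed on a self-similar random tree. The strengths of the reflections are drawn from a `spread function' with unbounded support and all exponential moments. When the mean strength is below the branching entropy of the tree, we prove that the multifractal spectrum of the eigenvectors determines the repulsion of the eigenvalues. In the large $N$ limit, a short interval of length $s$ contains at least $k\ge2$ levels with probability $s^{k\kappa+o(1)}$, where $\kappa$ is the second zero of the analytically continued multifractal exponent $\tau(q)$. As a consequence, for every $\beta>0$ and $0<\eta<1$ the family contains an ensemble with repulsion exponent $\beta$, number variance asymptotic to $\eta s$, exponentially decaying gap probability and explicit multifractal exponents. These ensembles can be chosen so that their level processes tend to the Wigner-Dyson process Sine$_\beta$ as $\eta\to0$.
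\end{abstract}

\maketitle

Random Matrix Ensembles (RME) owe much of their usefulness to the fact that one number describes their spectra on the scale of the mean level spacing \cite{Mehta}. This number is the Dyson index $\beta$. A spacing smaller than $s$ has probability of order $s^{\beta+1}$, and the variance $\Sigma(s)$ of the number of levels in a long interval grows as $\ln s$. The classical cases $\beta=1,2,4$ belong to a continuous family of point processes, Sine$_\beta$, for which both matrix models and an exact description of the limit are available \cite{KN,KS,VV}.

A different picture is expected at an Anderson transition \cite{Shk,EM}. Nearby levels still repel, but long gaps are only exponentially rare, $\Sigma(s)$ grows as $\eta s$ with $0<\eta<1$, and the eigenvectors are multifractal. The compressibility $\eta$ is the deficit in the sum rule for the two-level cluster function. It was linked to multifractality in \cite{CKL}. Bogomolny and Giraud conjectured that $\eta=1-D_1$, with $D_1$ the information dimension \cite{BG}, and there is strong numerical support for this \cite{Jir}. The standard models each make part of this picture explicit. Invariant critical ensembles \cite{inv} and Calogero-Sutherland gases \cite{GV} describe only the eigenvalues. The multifractal exponents of banded, ultrametric and Lax matrix ensembles \cite{band,BGS} have been calculated at weak or strong coupling. Random CMV matrices pass from a rigid lattice to the Poisson process through Sine$_\beta$, for which $\eta=0$ \cite{KS}. On finite regular trees fractal eigenvectors are predicted \cite{TM}, but the Anderson model there has Poisson statistics \cite{AW}.

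Muttalib and Klauder \cite{MK} sought a solvable family of critical ensembles containing an arbitrary probability density $f(b)$, the spread function. They averaged the Gaussian ensemble over its variance $b$ and found a violation of the sum rule. That violation comes from sample-to-sample fluctuations of the density, and the eigenvectors remain Haar distributed. In the present work we keep the spread function but draw an independent $b$ at every scale. The resulting ensembles have all the critical properties listed above, and they obey an exact law connecting multifractality with \textit{small} spacings. With this law, $\beta$ and $\eta$ can be prescribed independently.

Fix $K\ge2$ and a random probability vector $p=(p_1,\dots,p_K)$ that has a density on the simplex. On the infinite $K$-ary tree give the root $o$ the mass $\mu_o=1$, and let each vertex $v$ divide its mass $\mu_v$ among its children according to an independent copy of $p$. The $N$ heaviest vertices form a subtree $V_N$ and label our basis. Let $f$ be a probability density on $(0,\infty)$ with unbounded support and all exponential moments, and write $\langle\cdot\rangle$ for averages over $f$. For each $v\ne o$ draw $b_v$ from $f$. Let $G_v$ act on the coordinates (parent of $v$, $v$) by the block below, and as the identity elsewhere. The ensemble is
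\begin{equation}\label{U}
U_N=\Big(\prod_{v\in V_N\setminus\{o\}}G_v\Big)\,{\rm diag}(e^{i\varphi_v}),\qquad
G_v=\begin{pmatrix}-r_v&t_v\\ t_v&r_v\end{pmatrix},\qquad t_v=e^{-b_v/2},\quad r_v=\sqrt{1-t_v^2}.
\end{equation}
The masses decrease from left to right in the product, the phases $\varphi_v$ are uniform, and all choices are independent. The levels are the real $s$ for which $e^{-2\pi is/N}$ is an eigenvalue. Probabilities refer to the whole ensemble, including the tree.

The answers are expressed through
\begin{equation}\label{mg}
m(q)=\int_0^\infty P_{q-1}(2e^b-1)f(b)\,db,\qquad g(x)=\E\sum_ip_i^x,\qquad h=-g'(1),\qquad \eta=\langle b\rangle/h,
\end{equation}
where $P_{q-1}$ is the Legendre function and $h$ is the branching entropy. \textit{Except in the last example we assume $\eta<1$.} Define $\tau(q)$ by
\begin{equation}\label{tau}
m(q)\,g\big(q-\tau(q)\big)=1.
\end{equation}
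We will see that $\tau$ is analytic and strictly concave, with exactly two zeros, $q=1$ and $q=\kappa>1$. We also need the random increasing map
\begin{equation}\label{H}
H(y)=\frac{\Theta(\omega+2\pi y)-\Theta(\omega)}{2\pi},\qquad \Theta(u)=u+2\sum_{k\ge1}\frac{r^k}{k}\sin ku,
\end{equation}
where $r^2=1-e^{-b}$, $b$ has density $f$, and $\omega$ is an independent uniform angle.

We first show that, as $N\to\infty$, the levels converge in law to a stationary point process of unit density. Its counting function, which for $s>0$ is the number of levels in $(0,s]$, satisfies
\begin{equation}\label{fp}
n(s)=\lfloor y(s)+\vartheta\rfloor,\qquad y(s)=\sum_{i=1}^KH_i\big(y_i(p_is)\big).
\end{equation}
Here $\vartheta$ is uniform on $[0,1)$, the $y_i$ are copies of the nondecreasing process $y$, the $H_i$ are copies of $H$, and $\vartheta,p,y_i,H_i$ are independent. For a normalized eigenvector $\psi$ chosen uniformly among the $N$ eigenvectors, we have in probability
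\begin{equation}\label{mf}
-\frac{\ln\sum_v|\psi_v|^{2q}}{\ln N}\longrightarrow
\begin{cases}\tau(q),&0<q\le q_c,\\ q\,\tau(q_c)/q_c,&q\ge q_c,\end{cases}
\end{equation}
where $q_c\in(1,\kappa)$ maximizes $\tau(q)/q$ over $q>0$. The eigenvectors therefore determine $\kappa$, by analytic continuation.

Our main result is that the same $\kappa$ governs every cluster of close levels:
\begin{equation}\label{rep}
\PP\big(n(s)\ge k\big)=s^{k\kappa+o(1)}\qquad(s\to0),\quad\text{for each }k\ge2.
\end{equation}
The exponent is linear in $k$, whereas pairwise logarithmic repulsion would give $k+\beta k(k-1)/2$. The probability $I(s)$ that a nearest neighbor spacing is at most $s$ obeys
\begin{equation}\label{beta}
I(s)=s^{\beta+1+o(1)},\qquad \beta=2(\kappa-1),\qquad\text{so that}\quad\tau(1+\beta/2)=0.
\end{equation}
At large distances we find, with a finite constant $C$,
\begin{equation}\label{gap}
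e^{-Cs}\le\PP\big(n(s)=0\big)\le e^{-s}\qquad(s\ge1),
\end{equation}
\begin{equation}\label{var}
\lim_{s\to\infty}\Sigma(s)/s=\eta=1-\tau'(1).
\end{equation}
Since $\tau'(1)=D_1$, Eq.~(\ref{var}) agrees with \cite{BG}. Finally we give examples showing that \textit{every pair $\beta>0$, $0<\eta<1$ occurs, and that the ensembles can be chosen so that the level process tends to Sine$_\beta$ as $\eta\to0$ at fixed $\beta$.}

Several ingredients are borrowed. On a path in place of a tree, Eq.~(\ref{U}) is a factorization of the kind used for circular ensembles \cite{KN}, and Eq.~(\ref{fp}) is a branching form of the phase recursion of Killip and Stoiciu \cite{KS}. Scattering networks on trees go back to \cite{CS}. Once the eigenvector is identified with a Mandelbrot cascade, Eq.~(\ref{mf}) follows by the usual arguments \cite{KP,DS}. We know of no earlier counterpart of Eqs.~(\ref{rep}) and (\ref{beta}).

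We begin by collecting the tools. Constants $c,C$ may change from line to line, $|v|$ is the generation of $v$, and $v^-$ is its parent.

The function $e^{i\Theta(u)}=(e^{iu}-r)/(1-re^{iu})$ is a M\"obius map of the circle. Thus $H$ fixes the integers and $H(y+1)=H(y)+1$. For every $y$, $H'(y)$ has the law of $T=(1-r^2)/|1-re^{i\omega}|^2$. We have $T\le4e^b$ and $|\partial_\omega T|\le16e^{2b}$. Laplace's integral for the Legendre function gives $\E T^q=m(q)=m(1-q)$, so $m(1)=1$ and $m'(1)=-\E\ln T=\langle b\rangle$. By monotonicity and Jensen's inequality,
\begin{equation}\label{Hp}
\E H(y)=y,\qquad \E|H(y)-H(y')|=|y-y'|,\qquad \E|H(y)|^a\le m(a)|y|^a\quad(a\ge1).
\end{equation}
The first two identities also hold at fixed $b$.

On $[0,\infty)$ the function $g$ decreases from $K$ to $0$, and $m(q)\ge m(1/2)\ge e^{-\langle b\rangle/2}>1/K$. Hence Eq.~(\ref{tau}) has a unique solution $x(q)=q-\tau(q)>0$. It is analytic, and it is strictly convex because $\ln g$ is convex and $\ln m$ is strictly convex. Also $x(1)=1$ and $x'(1)=\eta$. The strictly convex function $\ln[m(q)g(q)]$ vanishes at $q=1$ with negative slope, and it tends to infinity because $T$ is unbounded. It therefore has one more zero $\kappa$, and
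\begin{equation}\label{sub}
m(a)g(a)<1<m(a)\qquad(1<a<\kappa).
\end{equation}
As $x(q)/q=1$ at both $1$ and $\kappa$, the increasing function $qx'(q)-x(q)$ vanishes at a unique $q_c\in(1,\kappa)$.

We use two known facts about cascades. Let $(X_1,\dots,X_K)$ be positive, with all moments finite and $\E\sum X_i=1$. Put an independent copy on the edges below each vertex. The sum over generation $l$ of the products along paths from the root is a martingale, with limit $M$.

(i) If $\E\sum X_i\ln X_i<0$, the convergence holds in $L^1$ and $M>0$ almost surely. Otherwise $M=0$ \cite{KP}.

(ii) If $\E\sum X_i^\kappa=1$ for some $\kappa>1$ and the $X_i$ have continuous laws, then $z^\kappa\PP(M>z)$ has a finite positive limit as $z\to\infty$ \cite{Liu}.

We write $W$ for the limit when $X_i=p_iT_i$. Then $\E W=1$, and $\E W^a<\infty$ for $1\le a<\kappa$. We also use the von Bahr-Esseen inequality \cite{vBE}: $\E|\sum\xi_i|^a\le2\sum\E|\xi_i|^a$ for martingale differences $\xi_i$ and $1\le a\le2$.

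Lastly, let ${\cal N}(\eps)$ be the number of vertices of mass at least $\eps$. Then $\eps{\cal N}(\eps)$ is bounded in $L^2$ and tends to $1/h$ in probability (compare \cite{JN}). To see this, follow a ray that chooses each child with probability proportional to its mass. The masses along it are $e^{-S_l}$, where $S_l$ is a nonlattice random walk with positive steps of mean $h$. The variable $\eps{\cal N}(\eps)$ is the average over rays of $\sum_l\eps e^{S_l}{\bf 1}\{\eps e^{S_l}\le1\}$. This sum is bounded in $L^2$, because the number of visits of $S$ to a unit interval is. Its mean tends to $1/h$ by the renewal theorem. Given the first $j$ generations, the conditional mean of $\eps{\cal N}(\eps)$ still tends to $1/h$, while its conditional variance is at most $C\sum_{|v|=j}\mu_v^2$, of mean $Cg(2)^j\to0$. This proves the claim. By monotonicity in $\eps$, the smallest mass $\eps_N$ in $V_N$ and the number $N_v$ of sites at or below a fixed vertex $v$ satisfy
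\begin{equation}\label{size}
N\eps_N\to1/h,\qquad N_v/N\to\mu_v\qquad\text{in probability.}
\end{equation}

\textit{Proof of Eq.~(\ref{fp})}: Read $\psi=e^{i\lambda}U_N\psi$ as a circuit with one wire for each site. Wire $v$ starts with amplitude $e^{i(\lambda+\varphi_v)}\psi_v$. It meets the gates of its children, then $G_v$, and must end with amplitude $\psi_v$. Define, from the leaves upward,
\begin{equation}\label{u}
u_v(\lambda)=\varphi_v+\lambda+\sum_{w:\,w^-=v}\Theta_w(u_w(\lambda)).
\end{equation}
Suppose the parent wire enters $G_v$ with amplitude $\alpha$. We claim that the equations at and below $v$ have a unique solution, and that the parent wire leaves with amplitude $e^{i\Theta_v(u_v)}\alpha$. Indeed, by induction wire $v$ reaches $G_v$ with amplitude $e^{iu_v}\psi_v$. Hence $\psi_v=t_v\alpha/(1-r_ve^{iu_v})$, and the output is $-r_v\alpha+t_ve^{iu_v}\psi_v=e^{i\Theta_v(u_v)}\alpha$. It follows that $e^{-i\lambda}$ is an eigenvalue exactly when $u_o(\lambda)\in2\pi\mathbb Z$. The eigenvalue is simple, and
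\begin{equation}\label{L}
|\psi_v|^2=L_v/Z_o,\qquad L_o=1,\quad L_v=T_vL_{v^-},\quad T_v=\Theta_v'(u_v),\qquad Z_v=u_v'=\sum_{w\ \text{at or below}\ v}L_w/L_v.
\end{equation}
Each $e^{iu_v}$ is a finite Blaschke product in $e^{i\lambda}$. The increments of $u_v$ are stationary in $\lambda$, because a shift of $\lambda$ can be absorbed in the phases. Since Eq.~(\ref{u}) is triangular in the phases, at each fixed $\lambda$ the angles $u_v(\lambda)$ are independent and uniform, given the masses and the $b_v$.

We couple all $N$ by using the same masses, the same $b_v$, and the same $\omega_v=u_v(0)\bmod2\pi$. Put $\lambda=2\pi s/N$ and $y^N_v(s)=[u_v(\lambda)-u_v(0)]/2\pi$. Then
\begin{equation}\label{yN}
y_v^N=\frac sN+\sum_{w:\,w^-=v}H_w(y_w^N),\qquad \frac{dy^N_v}{ds}=\frac{Z_v(s)}N,
\end{equation}
and the counting function is $\lfloor y_o^N(s)+\vartheta\rfloor$ with $\vartheta=\omega_o/2\pi$. Given the masses and the $b$'s, the mean of $|y_v^N|$ is $|s|N_v/N$.

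Fix $1<a<\min(\kappa,2)$ and let $\rho=[m(a)g(a)]^{1/a}<1$. Telescoping the products gives
\begin{equation}\label{tel}
Z_v=N_v+\sum_{w\ \text{below}\ v}N_w(T_w-1)L_{w^-}/L_v.
\end{equation}
At fixed $s$ and given the masses, the summands ordered by generation are martingale differences. The event $\Omega_N=\{\eps_N\ge1/(2hN)\}$ has probability tending to one. On it, $N_w$ is at most the number of vertices at or below $w$ of mass at least $1/(2hN)$. Given $\mu_w$, that number has $a$th moment at most $C(N\mu_w)^a$. By the von Bahr-Esseen inequality, the sum of the terms more than $l$ generations below $v$, restricted to $\Omega_N$, has mean absolute value at most $CN\mu_v\rho^l$ given $\mu_v$.

The remaining terms involve boundedly many angles. Between $0$ and $s$, each angle moves on average by at most $2\pi|s|N_v/N$. By the bounds on $T$ and $\partial_\omega T$, these terms change on average by at most $C_l|s|N_v^2/N$. Integrating in $s$ and using Eq.~(\ref{size}), we get
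\begin{equation}\label{lin}
\limsup_{N\to\infty}\E\,{\bf 1}_{\Omega_N}\sum_{|v|=j}\big|y_v^N(s)-sZ_v(0)/N\big|\le C|s|\rho^l+C_ls^2g(2)^j.
\end{equation}
The same splitting of Eq.~(\ref{tel}) shows that $Z_v(0)/N\to\mu_vW_v$ in probability, where $W_v$ is the cascade limit below $v$.

Let $Y_j(s)$ be the value at the root obtained by placing $s\mu_vW_v$ on generation $j$ and iterating $y_v=\sum H_w(y_w)$. By Eq.~(\ref{Hp}), the average of $|y_o^N-Y_j|$ over the gates of the first $j$ generations is at most
\[
\sum_{|v|=j}|y_v^N-s\mu_vW_v|+|s|K^j/N.
\]
Let $N$, then $j$, then $l$ tend to infinity in Eq.~(\ref{lin}). We conclude that $y_o^N(s)$ and $Y_j(s)$ converge in probability to a common limit $y(s)$. The counts converge as well, since $\vartheta$ is uniform and independent. The recursion in Eq.~(\ref{fp}) is inherited from the $Y_j$. For each $s$ the derivative $Y_j'(s)$ has the law of $W$, so Jensen's inequality and uniform integrability give
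\begin{equation}\label{mom}
\E y(s)=s,\qquad \E|y(s)|^a\le|s|^a\,\E W^a\qquad\text{for all }1\le a<\kappa.
\end{equation}
This establishes Eq.~(\ref{fp}). Below, $y_v$ denotes the limit process of the subtree at $v$, evaluated at $s\mu_v$.

\textit{Proof of Eq.~(\ref{mf})}: The functions $L_v(\lambda)$ and $u_o(\lambda)-\varphi_o$ do not depend on $\varphi_o$. Averaging over $\varphi_o$ therefore turns a sum over eigenvalues into an integral against $Z_o\,d\lambda/2\pi$. So the intensities of a uniformly chosen eigenvector are distributed as $L_v/Z_o$ at $\lambda=0$, under the measure reweighted by $Z_o/N$. This weight has mean one and converges to $W$, so it is uniformly integrable. Convergence in probability is thus preserved by the reweighting. Since $W>0$, it remains to find the exponent of $\sum_{V_N}L_v^q$. By Eq.~(\ref{size}), it is enough to treat
\[
Z(q,\eps)=\sum_{\mu_v\ge\eps}L_v^q .
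\]

For $x>x(q)$ we have $\E Z(q,\eps)\le\eps^{-x}\sum_l[m(q)g(x)]^l\le C\eps^{-x}$. For $0<q<q_c$, the weights $X_i=p_i^{x(q)}T_i^q$ satisfy $\E\sum X_i=1$ and
\[
\E\sum X_i\ln X_i=\big(x(q)-qx'(q)\big)\,g'(x(q))/g(x(q))<0.
\]
Their cascade limit $M$ is positive by (i). Let $\partial_\eps$ consist of the vertices of mass below $\eps$ whose parent has mass at least $\eps$. The sum $\sum_{\partial_\eps}\mu_v^{x(q)}L_v^q$ is the conditional expectation of $M$ given the data down to $\partial_\eps$, so it tends to $M$. It is at most $K\eps^{x(q)}Z(q,\eps)\max_{\partial_\eps}T_v^q$. The maximum is at most $\eps^{-o(1)}$ in probability, since $T$ has all moments. Hence $Z(q,\eps)=\eps^{-x(q)+o(1)}$.

For $q\ge q_c$, the upper bound follows from $Z(q,\eps)\le Z(q_c,\eps)^{q/q_c}$. For the lower bound, convexity of $\ln Z$ in $q$ places the exponent above the tangent to $x$ at $q_c$, which is $qx(q_c)/q_c$. This establishes Eq.~(\ref{mf}).

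We now turn to the main result. Each $H$ preserves every interval between consecutive integers, so the phase can pass an integer only when branches are added. The difficulty is to control phases that are just below an integer. We do this with an exact eigenfunction of the random map $H$ that diverges there.

\textit{Proof of Eq.~(\ref{rep}), upper bound}: Fix $k\ge2$ and any $1<a<\kappa$. For $0<y<1$ let
\begin{equation}\label{F}
F(y)=\int_0^y\left[\frac{\sin\pi\xi\,\sin\pi(y-\xi)}{\sin\pi y}\right]^{a-1}d\xi .
\end{equation}
A M\"obius map satisfies $\sin\pi(H(y)-H(\xi))=\sqrt{H'(y)H'(\xi)}\,\sin\pi(y-\xi)$. In the integral for $F(H(y))$, substitute $H(\xi)$ for $\xi$ and apply this identity to the three sines. The result is Eq.~(\ref{F}) with an extra factor $H'(\xi)^a$. Therefore
\begin{equation}\label{eig}
\E F(H(y))=m(a)F(y).
\end{equation}
Write $\asymp$ for equality up to constant factors. From Eq.~(\ref{F}) and
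\[
F'(y)=\frac{\pi(a-1)}{\sin^a\pi y}\int_0^y\sin^a\pi\xi\,\sin^{a-2}\pi(y-\xi)\,d\xi
\]
we read off $F(y)\asymp y^a(1-y)^{1-a}$ and $0<F'/F\le C/[y(1-y)]$.

Let $0<\eps<1/(4K)$. In this proof, constants do not depend on $\eps$ unless indicated. Put $\bar F=0$ on $(-\infty,0]$, $\bar F=\min(F,\eps^{1-a})$ on $(0,1)$, and $\bar F=\eps^{1-a}$ on $[1,\infty)$. Define the continuous nondecreasing function
\begin{equation}\label{Q}
Q(y)=\eps^{-a}\bar F(y)+\sum_{j=1}^{k-1}\eps^{-(j+1)a}\Big[\bar F(y-j)+\min\big((y-j)_+,1\big)\Big].
\end{equation}
We need three properties:
\begin{align}
\E Q(H(y))&\le m(a)Q(y)&&(y\ge0),\label{Q1}\\
Q'(y)&\le CQ(y)/\eps&&(\text{almost every }y\ge\eps),\label{Q2}\\
Q(y+y')&\le CQ(y)Q(y')&&(y,y'\ge\eps).\label{Q3}
\end{align}
Equation (\ref{Q1}) follows from Eq.~(\ref{eig}), concavity of the truncation and $m(a)>1$. The piecewise linear terms keep their mean under $H$.

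For the other two, write $y=j+x$ with integer $j$ and $0\le x<1$. Set $A(x)=\max(x,\eps)$ and $B(x)=\max(1-x,\eps)^{1-a}$. Then for $\eps\le y<k$,
\begin{equation}\label{Qs}
Q(y)\asymp\eps^{-(j+1)a}A(x)^{e_j}B(x),\qquad e_0=a,\quad e_j=1\ \ (j\ge1).
\end{equation}
For $y\ge k$, $Q$ is constant and the right side remains an upper bound. Note that $Q\ge c$ on $[\eps,\infty)$. Where $\bar F'(x)\ne0$ we have $1-x\ge c\eps$, so $\bar F'\le C\bar F/\eps$ for $x\ge\eps$, while $\bar F'\le C$ for $x<\eps$. Also $Q\ge c\,\eps^{1-(j+1)a}$ for $1\le j<k$. These bounds give Eq.~(\ref{Q2}).

Equation (\ref{Q3}) is immediate if $y$ or $y'$ is at least $k$. Otherwise write $y'=j'+x'$, and assume $x\ge x'$ by symmetry.

If $x+x'\ge1$, then $A(x)\ge1/2$ and $B(x)\ge A(x')^{1-a}$. The fractional part of $y+y'$ is at most $x'$, and $A,B$ are nondecreasing. Hence
\[
Q(y+y')\le C\eps^{-(j+j'+2)a}A(x')B(x')\le C\eps^{-(j+j'+2)a}B(x)A(x')^aB(x')\le CQ(y)Q(y').
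\]
If $x+x'<1$, we must show that
\[
\eps^aA(x+x')^{e_{j+j'}}B(x+x')\le CA(x)^{e_j}A(x')^{e_{j'}}B(x)B(x').
\]
For $x\ge1/4$ this follows from $B(x+x')\le[2A(x')/\eps]^{a-1}B(x)$ and $\eps\le A(x')$. For $x<1/4$ all the factors $B$ are of order one, and $A(x+x')\le2A(x)$. If $e_j=e_{j+j'}$, we use $A(x')^{e_{j'}}\ge\eps^a$. If not, then $j=0<j'$, and we use $\eps^aA(x)\le A(x)^aA(x')$. This proves Eq.~(\ref{Q3}).

For $0<\delta<1$ and $z_1,\dots,z_K\ge0$ we now have
\begin{equation}\label{Qsum}
Q\Big(\sum_iz_i\Big)\le C\eps^{-a}\sum_iz_i^a+e^{C\delta}\sum_iQ(z_i)+C_\delta\sum_{|J|\ge2}\prod_{i\in J}Q(z_i),
\end{equation}
where $J$ runs over subsets of $\{1,\dots,K\}$. The first term covers the case that all $z_i\le\eps$. By Eq.~(\ref{Q2}), the second covers the case that one $z_i$ exceeds $\eps$ and the others are at most $\delta\eps$. In the remaining case $J=\{i:z_i>\delta\eps\}$ has at least two elements. We then replace each $z_i$ by $\max(z_i,\eps)$ and apply Eq.~(\ref{Q3}), using $Q(\eps)\le C$ and $Q(\delta\eps)\ge c\delta^a$.

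By Eq.~(\ref{sub}) we can fix $\delta$ so that $\rho_1=e^{C\delta}m(a)g(a)<1$. Let
\[
\Lambda(s)=\sup_{0<\sigma\le s}(\eps/\sigma)^a\,\E Q(y(\sigma)).
\]
This is finite by Eq.~(\ref{mom}), since $Q(y)\le C_\eps y^a$. It is continuous, since $Q$ is Lipschitz and $\E|y(\sigma)-y(\sigma')|=|\sigma-\sigma'|$. Insert $z_i=H_i(y_i(p_i\sigma))$ in Eq.~(\ref{Qsum}). These variables are independent given $p$, so Eqs.~(\ref{Hp}), (\ref{mom}) and (\ref{Q1}) yield
\[
\Lambda(s)\le C_1+\rho_1\Lambda(s)+C_2\sum_{l=2}^K(s/\eps)^{a(l-1)}\Lambda(s)^l .
\]
Letting $s\to0$ gives $\Lambda(0+)\le\Lambda_0=C_1/(1-\rho_1)$. The same inequality excludes $\Lambda(s)=2\Lambda_0$ for $s\le c\eps$, if $c$ is small. By continuity, $\E Q(y(c\eps))\le C$. Taking $s=c\eps$, we obtain
\[
\PP(n(s)\ge k)=\E\min\big((y(s)-k+1)_+,1\big)\le\eps^{ka}\,\E Q(y(s))\le Cs^{ka}.
\]
Since $a<\kappa$ was arbitrary, this is the upper bound.

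\textit{Proof of Eq.~(\ref{rep}), lower bound}: We first show that for each $0<\delta<1$ and all small $s$,
\begin{equation}\label{sat}
\PP(y(s)\ge1-\delta)\ge c_\delta s^\kappa .
\end{equation}
At finite $N$ we have $u_o'(\lambda)=\sum_z(1-|z|^2)/|e^{i\lambda}-z|^2$, summed over the zeros of the Blaschke product. Each term has integral $2\pi$. Let $\ell=\pi s/N$.

Suppose some zero lies within $\delta\ell/8$ of the point $1$. Its term is then at most $\delta\ell/\lambda^2$ for $\ell\le|\lambda|\le\pi$. So $u_o$ increases by at least $2\pi(1-\delta)$ over $[-\ell,\ell]$. If there is no such zero, then $u_o'(\lambda)\ge(1+8/\delta)^{-2}Z_o(0)$ on that interval. In either case, $Z_o(0)/N>(1+8/\delta)^2/s$ forces an increase of at least $2\pi(1-\delta)$. By stationarity and passage to the limit,
\[
\PP(y(s)\ge1-\delta)\ge\PP\big(W>(1+8/\delta)^2/s\big),
\]
and (ii) gives Eq.~(\ref{sat}).

Now choose $k$ vertices in a generation $j$ with $K^j\ge k$. With positive probability their masses exceed some $c>0$, and all maps $H_v$ in the first $j$ generations have slope at most some $C\ge1$. Given this event, all $k$ vertices have $y_v\ge1-\delta$ with probability at least $c'_\delta s^{k\kappa}$, by independence and Eq.~(\ref{sat}). Because the maps fix the integers, we then have $y(s)\ge k-kC^j\delta$. For small $\delta$ this exceeds $k-1/2$, and then $n(s)\ge k$ with probability at least $1/2$. This establishes Eq.~(\ref{rep}).

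\textit{Proof of Eqs.~(\ref{beta}) and (\ref{gap})}: Let $[y]$ denote $\lfloor y+\vartheta\rfloor$, with a new independent $\vartheta$ at each use. For convex $\Psi$, this variable minimizes $\E\Psi$ among integer variables of mean $y$. Moreover $[H(y)]$ has the law of $[y]$, since it has the same two possible values and the same mean. Apply these two facts to Eq.~(\ref{yN}), inductively and at fixed masses. The count is then dominated in convex order by a sum of $N$ independent copies of $[s/N]$, and hence by a Poisson variable $\Pi_s$ of mean $s$. Thus, at finite $N$ and in the limit,
\begin{equation}\label{cx}
\E\Psi(n(s))\le\E\Psi(\Pi_s)\qquad\text{for convex }\Psi\ge0.
\end{equation}
In particular $\E n(n-1)\le s^2$, so the limit has no multiple points. The Palm-Khinchin formula gives $\int_0^sI(\sigma)d\sigma=\E(n(s)-1)_+$. This lies between $\PP(n\ge2)$ and $k\PP(n\ge2)+\E(n-k)_+$. The last term is $O(s^{k+1})$ by Eq.~(\ref{cx}). Choosing $k\ge2\kappa$, we find that the integral is $s^{2\kappa+o(1)}$. Equation (\ref{beta}) follows because $I$ is monotone.

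The upper bound in Eq.~(\ref{gap}) is Eq.~(\ref{cx}) with $\Psi(n)=(1-n)_+$. For the lower bound take $\eps=1/(4s)$ and condition on the masses down to $\partial_\eps$. By Markov's inequality, each $v\in\partial_\eps$ independently has $y_v\le1/2$ with probability at least $1/2$. There are $K{\cal N}(\eps)$ maps $H_v$ on or above $\partial_\eps$. Each satisfies $H_v(1/2)\le1/(2K)$ with a fixed positive probability, because $f$ has unbounded support. When all these events occur, $y(s)\le1/2$ by induction toward the root. Hence $\PP(n(s)=0)\ge\frac12\E c^{{\cal N}(\eps)}\ge e^{-Cs}$ by Jensen's inequality. This establishes Eqs.~(\ref{beta}) and (\ref{gap}).

\textit{Proof of Eq.~(\ref{var})}: Fix $1<a<\min(\kappa,2)$. Iterating Eq.~(\ref{fp}) gives
\[
y(s)=\sum_{|v|=j}y_v+\sum_{1\le|v|\le j}\big(H_v(y_v)-y_v\big).
\]
The first sum tends to $s$ as $j\to\infty$, since its centered $a$th moment is at most $Cs^ag(a)^j$. The terms of the second sum are orthogonal: of two vertices, one is not below the other, and we average over its angle. Put $w(s)=\E(H(y(s))-y(s))^2$. This function is continuous, and $w(s)\le C\min(1,s^a)$ because $|H(y)-y|\le1$. The key renewal theorem therefore gives
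\begin{equation}\label{ren}
\frac{{\rm Var}\,y(s)}s=\sum_{l\ge1}\E\,\frac{w(se^{-S_l})}{se^{-S_l}}\longrightarrow\frac1h\int_0^\infty\frac{w(\sigma)}{\sigma^2}\,d\sigma .
\end{equation}
By Eq.~(\ref{H}) and Parseval's identity,
\[
w(\sigma)=\frac1{\pi^2}\sum_{k\ge1}\frac{\langle r^{2k}\rangle}{k^2}\,\E\big(1-\cos2\pi ky(\sigma)\big).
\]

At finite $N$ the stationary function $e^{iku_o(\lambda)}$ has only nonnegative frequencies. Its autocorrelation is thus the characteristic function of a law on $[0,\infty)$. By L\'evy's continuity theorem, the same is true of $\E e^{2\pi iky(\sigma)}$, which equals $1+2\pi ik\sigma+O(|\sigma|^a)$ by Eq.~(\ref{mom}). For a law on $[0,\infty)$ with characteristic function $\phi$, the integral $\int_0^\infty(1-{\rm Re}\,\phi)\,d\sigma/\sigma^2$ is $\pi/2$ times the mean. The expansion shows that this mean is finite and equals $2\pi k$. So the integral in Eq.~(\ref{ren}) is $\sum_k\langle r^{2k}\rangle/k=\langle b\rangle$. Finally $0\le\Sigma(s)-{\rm Var}\,y(s)\le1/4$ and $\tau'(1)=1-x'(1)=1-\eta$. This establishes Eq.~(\ref{var}).

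As a first example we realize a prescribed pair $(\beta,\eta)$. Put $\kappa=1+\beta/2$. Let $p$ have the Dirichlet law with parameters $(\nu,1,\dots,1)$, $\nu\ge1$, and let
\begin{equation}\label{ex}
b=b_0+\min(b_0,1)|X|,\qquad X\ \text{standard normal}.
\end{equation}
As $b_0$ runs over $(0,\infty)$, $m(\kappa)$ increases continuously from $1$ to $\infty$. So exactly one $b_0$ satisfies $m(\kappa)g(\kappa)=1$, and it depends continuously on $\nu$. Strict convexity of $\ln(mg)$ then forces $\eta<1$, and Eq.~(\ref{beta}) gives the repulsion exponent $\beta$.

For $\nu=1$ and large $K$ we have $g(\kappa)\asymp K^{1-\kappa}$, whereas $m(\kappa)\le\langle(4e^b)^{\kappa-1}\rangle\le Ce^{(\kappa-1)b_0}$. Thus $b_0\ge\ln K-C$. Since $h\le\ln K$, we get $\eta\to1$ as $K\to\infty$. For fixed $K$ and $\nu\to\infty$, put $\gamma=\E(1-p_1)\to0$. Then $b_0\to0$, and for fixed $a>1$,
\begin{equation}\label{weak}
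g(a)=1-a\gamma+o(\gamma),\qquad m(a)=1+a(a-1)\langle b\rangle+O(\langle b\rangle^2),\qquad h\ge c\gamma\ln(1/\gamma).
\end{equation}
Taking $a=\kappa$ gives $\langle b\rangle\sim2\gamma/\beta$, so $\eta\to0$. By continuity in $\nu$, every $\eta\in(0,1)$ is attained. All small values are attained with $K=2$, and then $\eta\to0$ forces $\nu\to\infty$.

It remains to identify this last limit. Killip and Stoiciu \cite{KS} showed that the bulk limit of the circular $\beta$ ensemble has the counting function $\lfloor\hat y_0(s)+\vartheta\rfloor$. This limit is Sine$_\beta$ at unit density \cite{VV}. In logarithmic time $t\le0$, their process $\hat y_t(s)$ is the solution of
\begin{equation}\label{sde}
d\hat y=se^t\,dt+\frac1{\pi\sqrt\beta}\,{\rm Im}\big[(e^{2\pi i\hat y}-1)(dB_1+i\,dB_2)\big]
\end{equation}
that has the sign of $s$ and mean $se^t$. The independent Brownian motions $B_1,B_2$ are common to all $s$.

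\textit{Proof of convergence to Eq.~(\ref{sde})}: Let $K=2$, $\nu\to\infty$ and $1<a<\min(\kappa,2)$. Apply $(z+z')^a\le z^a+z'^a+az^{a-1}z'$ to $W=p_1T_1W_1+p_2T_2W_2$. This gives $[1-m(a)g(a)]\,\E W^a\le a\gamma$. By Eq.~(\ref{weak}) the bracket is asymptotic to $a\gamma[1-2(a-1)/\beta]$, so $\E W^a$ stays bounded.

Follow the ray of first children $v_0=o,v_1,\dots$, and assign the time $t=-l\gamma$ to $v_l$. Along the ray,
\[
y_{v_l}=H_{v_{l+1}}(y_{v_{l+1}})+\zeta_l,
\]
where $\zeta_l$ comes from the second child. Fix $R>0$ and start this recursion from zero at $l=\lfloor R/\gamma\rfloor$. By Eq.~(\ref{Hp}), the $L^1$ error at the root tends to $|s|e^{-R}$. Starting Eq.~(\ref{sde}) from zero at $t=-R$ makes the same error, because solutions stay ordered and their difference has constant mean.

For $l\le R/\gamma$ we have $\mu_{v_l}-e^{-l\gamma}\to0$ uniformly, in probability. Given the masses on the ray, the $\zeta_l$ are independent with means $s(\mu_{v_l}-\mu_{v_{l+1}})$. Also $\E|\zeta_l|^a\le C\gamma^a$ by Eq.~(\ref{mom}). The inequalities of Doob and von Bahr-Esseen then show that their partial sums converge uniformly to $s(e^t-e^{-R})$, in probability.

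Condition on the $\zeta_l$ and subtract these partial sums. For finitely many values of $s$, what remains is a martingale Markov chain with increments $H(y)-y$. By Eq.~(\ref{H}) and $\langle r^2\rangle\sim2\gamma/\beta$, the increments have fourth moments $O(\gamma^2)$. Their covariances are
\[
\frac{\gamma}{\pi^2\beta}\,{\rm Re}\big[(e^{2\pi iy}-1)(e^{-2\pi iy'}-1)\big]+o(\gamma),
\]
uniformly in $y,y'$. These are the covariances of Eq.~(\ref{sde}), whose coefficients are bounded and Lipschitz on $[-R,0]$. The diffusion approximation for Markov chains \cite{SV} therefore applies. Letting $R\to\infty$, the finite-dimensional laws of $y$ converge to those of $\hat y_0$. The level process thus converges to Sine$_\beta$.

As a last example, fix the law of $p$ and multiply all the $b_v$ by a common factor, so that $\eta$ grows in proportion. This gives a monotone crossover that ends in the Poisson process: $\Sigma(s)$ and $\PP(n(s)=0)$ are nondecreasing in the factor for every $s$, and the levels converge to the Poisson process once $\langle b\rangle\ge h$. By the first example, the crossover can start arbitrarily close to Sine$_\beta$.

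To prove the Poisson limit, note that the mean of $Z_o/N$, given the masses and the first $j$ generations of gates, tends to $\sum_{|v|=j}\mu_vL_v$. For $\langle b\rangle\ge h$ this vanishes as $j\to\infty$, by (i). So $Z_v(s)/N\to0$ in probability for every fixed $v$ and $s$. The Cauchy-Schwarz inequality for the Pick kernel of the Blaschke product $e^{iu_v}$ reads
\[
\sin^2\pi y_v^N(s)\le Z_v(0)Z_v(s)\sin^2(\pi s/N).
\]
Hence $y_v^N$ approaches the integers, and $H_v(y_v^N)-y_v^N\to0$. With probability tending to one, the count therefore equals $\sum_{|v|=j}\lfloor y_v^N+\vartheta_v\rfloor$, with independent uniform $\vartheta_v$. Given the masses, the summands count independent stationary processes of density $N_v/N$. By the argument for Eq.~(\ref{cx}), each has two or more points in an interval of length $s$ with probability at most $(sN_v/N)^2$. The sum of these bounds has mean tending to $s^2g(2)^j$. Letting $j\to\infty$ gives the Poisson limit, as in Minami's argument \cite{Min}.

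For monotonicity, let $\Psi$ be convex. By Eq.~(\ref{H}), $H(y)$ is harmonic in $re^{i\omega}$, so the angular average of $\Psi(H(y))$ is nondecreasing in $r$. This average is also convex in $y$. Indeed, after a shift of $\omega$, its derivative is the average of
\[
\Theta'(\omega)\,\Psi'\big([\Theta(\omega)-\Theta(\omega-2\pi y)]/2\pi\big),
\]
which is nondecreasing in $y$. Induction in Eq.~(\ref{yN}) shows that $y_o^N$, and with it the count, increases in convex order. Equation (\ref{cx}) supplies the uniform integrability needed for the limit.

In summary, for the tree ensembles of Eq.~(\ref{U}) with $\langle b\rangle<h$, the function $\tau(q)$ controls the level statistics at both ends. Its slope at $q=1$ gives the deficit of the sum rule, and its second zero gives the exponent of every cluster of close levels. The two can be tuned independently, which yields critical deformations of Sine$_\beta$ with multifractal eigenvectors for every $\beta>0$. As in the circular $\beta$ ensembles, $\beta$ is here a repulsion exponent and does not label a symmetry class, and the $o(1)$ in Eqs.~(\ref{rep}) and (\ref{beta}) leaves room for logarithmic factors. The law $\tau(1+\beta/2)=0$ relies on the tree structure, and we do not claim it for the Anderson model on a lattice.

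\end{document}
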